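\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{\bfseries A Sharp $(1-\gamma)^2$ Stepsize Threshold for the Divergence of Tabular Actor--Critic with Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the importance-sampled critic of a single-loop, off-policy, \emph{tabular} actor--critic method blows up. For a frozen target policy, the critic is stable for stepsizes up to order $1-\gamma$. With an incrementally greedy actor in the loop, the critical stepsize is of order $(1-\gamma)^2$. Below it, the critic is bounded in expectation whatever the actor does. Above it, the critic \emph{diverges exponentially with probability one}. Divergence occurs in every irreducible MDP with a nonzero reward for each fixed actor stepsize, and in a three-state MDP for each fixed stepsize ratio, however small. Under harmonic stepsizes, the same effect makes the sample complexity exponential in $1/(1-\gamma)$, although it is polynomial for the expected temporal-difference critic with the same data and stepsizes.

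Technically, the instability cannot be seen in the mean update, which is the same for the two critics. We instead show that importance sampling spreads out the action values within each state, and that the actor converts this spread into multiplicative growth.
\end{abstract}

\section{Introduction}
Divergence in discounted reinforcement learning is usually attributed to the combination of bootstrapping, off-policy data, and function approximation \cite{sutton,baird}. Tabular one-step methods lack the last ingredient. Their mean updates are contractions, and the iterates of $Q$-learning never leave $[0,1/(1-\gamma)]$.

Hamza and Chen \cite{hamza} recently studied a tabular single-loop actor--critic method with two interchangeable off-policy critics. The expected temporal-difference (ETD) critic averages over the next action, and its iterates are bounded. The cheaper importance-sampling (IS) critic reweights the sampled next action, and its iterates have no deterministic bound. For small enough stepsizes, they state $\tilde{O}(\epsilon^{-2})$ sample complexities for both, which differ by a polynomial factor.

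Unboundedness enters their work as an obstacle in the proof. Since the IS update is an unbiased version of the ETD update, one might expect large iterates to be rare events. We therefore ask: \emph{Can the IS critic actually blow up, and if so, at which stepsizes?} We show that it does, almost surely, at stepsizes for which every fixed policy is evaluated stably.

\subsection{Main Contributions}
$\bullet$ \textbf{A Sharp Stability Threshold}: The IS critic is stable under every actor if its stepsize is below an explicit multiple of $(1-\gamma)^2$ (Theorem~\ref{thm:stable}). Under an incrementally greedy actor, it diverges at all small stepsizes above another multiple of $(1-\gamma)^2$ (Theorem~\ref{thm:diverge}). For a fixed actor stepsize, the two bounds match in order on every instance.

$\bullet$ \textbf{An Exponential Separation}: On a three-state MDP with single-timescale harmonic stepsizes, the IS critic needs $\exp(\Omega(1/(1-\gamma)))$ samples to produce a good policy. The ETD critic needs polynomially many (Theorem~\ref{thm:harmonic}).

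$\bullet$ \textbf{Technical Contributions}: We bound from below the growth exponent of a discontinuous recursion with Markovian noise, assuming only irreducibility. The main difficulty is that the IS noise vanishes when the actor equals the behavior policy. We must show that the actor cannot stay there by switching rapidly between greedy actions.

\subsection{Related Literature}
\textbf{Off-Policy Critics.} Finite-time guarantees are known for IS evaluation of a fixed policy \cite{chen21} and for policy mirror descent with an off-policy TD critic \cite{li25,chen26}. The position of the importance ratio matters \cite{graves}. If it multiplies the whole TD error, the iterates stay bounded, and Peng \cite{peng} obtains near-minimax rates for policy evaluation. We study the position used in \cite{hamza}, where it multiplies only the bootstrapped value.

\textbf{Maximization Bias.} Thrun and Schwartz \cite{thrun} observed that maximizing over noisy values can outweigh discounting. This bias makes $Q$-learning polynomially suboptimal \cite{li24}. Closest to our mechanism, Zhang et al.\ \cite{zhang24} show that nonsmooth contractive stochastic approximation with stepsize $\alpha$ has a stationary bias of order $\sqrt\alpha$; see also \cite{zhang26}. These analyses concern stable recursions. In ours, the bias is proportional to the iterate and destroys stability.

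\textbf{Multiplicative Noise and Divergence.} Stepsizes of order $(1-\gamma)^2$ are a familiar \emph{sufficient} condition for sup-norm contractions, obtained by $\ell_p$ smoothing \cite{chen24}. The proof of Theorem~\ref{thm:stable} uses the same idea. Multiplicative noise is also known to produce heavy tails \cite{durmus,chen25}, which concern rare trajectories. The divergence examples in \cite{baird,antrobius} have unstable mean dynamics. The exponential slowness of $Q$-learning with stepsize $1/t$ \cite{evendar} is cured by rescaling the stepsize by $1/(1-\gamma)$, whereas our lower bound holds after this rescaling.

\textbf{In summary,} we know of no earlier proof that a discounted tabular one-step method diverges almost surely at such small stepsizes, or that the order $(1-\gamma)^2$ is necessary for its stability. Our general tools are classical: the Poisson equation \cite{bmp}, the separation of size from direction \cite{khas}, and discrete versions of Tanaka's formula and of the transience of three-dimensional Brownian motion.

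\subsection{Preliminaries}
Consider an MDP with $n$ states, $m\geq2$ actions, transition kernel $p$, reward $\R\in[0,1]$, and discount factor $\gamma\in(0,1)$. Let $Q^\pi$ be the $Q$-function of a policy $\pi$, and $Q^*$ the optimal one. Write $x=(s,a)$ and $N=mn$. The row of a table $u\in\mathbb{R}^N$ at state $s$ is $u(s)\in\mathbb{R}^m$. We view policies as tables and set $P_\pi(x,x')=p(s'\mid x)\pi(x')$. The Euclidean norm is $|\cdot|$, and $\mathbf e_x$ is a coordinate vector.

\section{Main Results}
\subsection{Algorithm}
The data are one trajectory $X_t=(S_t,A_t)$ of a behavior policy $\pi_b$, with $\F_t=\sigma(X_0,\dots,X_t)$. From $Q_0=0$ and any policy $\pi_0$, the method of \cite{hamza} performs
\begin{equation}\label{eq:alg}
\pi_{t+1}=(1-\omega_t)\pi_t+\omega_t\tilde\pi_t,\qquad Q_{t+1}=Q_t+\alpha_t\Delta_t\mathbf e_{X_t}.
\end{equation}
With $\rho_{t+1}=\pi_{t+1}(X_{t+1})/\pi_b(X_{t+1})$, the two critics use
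\[
\Delta_t=\R(X_t)-Q_t(X_t)+\gamma\times\begin{cases}\rho_{t+1}Q_t(X_{t+1})&\text{(IS)},\\ \pi_{t+1}(S_{t+1})\cdot Q_t(S_{t+1})&\text{(ETD)}.\end{cases}
\]
Unless stated otherwise, the critic is IS and $\tilde\pi_t$ is greedy for $Q_t$, with ties broken in a fixed order. This is the zero-temperature actor of \cite{hamza}.

The stepsizes are $\alpha_t=\alpha/(t+h)^\eta$ and $\omega_t=r\alpha_t$, with $\alpha_0,\omega_0\in(0,1]$. They are either constant ($\eta=0$) or harmonic ($\eta=1$ and $\alpha\geq1$). In both cases $\alpha_{t+1}\leq\alpha_t\leq(1+\alpha_t)\alpha_{t+1}$. By induction, $Q_t\geq0$ for both critics, and $Q_t\leq1/(1-\gamma)$ for ETD.

\subsection{Stability Thresholds}
\begin{assumption}\label{as}
We have $\pi_{b,\min}:=\min_x\pi_b(x)>0$, and the state chain under $\pi_b$ is irreducible.
\end{assumption}
This assumption is in force throughout, and periodic chains are allowed. The chain $\{X_t\}$ has a unique stationary distribution $d(s,a)=\mu_b(s)\pi_b(s,a)>0$. Since the range of $I-P_{\pi_b}$ is $d^\perp$, there is a linear map $f\mapsto\hat f$ that solves the Poisson equation
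\begin{equation}\label{eq:poisson}
\hat f-P_{\pi_b}\hat f=f-(d\cdot f)\one.
\end{equation}

\begin{theorem}\label{thm:stable}
Let $\sigma^2=\pi_{b,\min}^{-1}-1$. There is a constant $C=C(p,\pi_b)$ such that $\sup_t\E\|Q_t\|_\infty<\infty$ in each of the following cases.
\begin{enumerate}[(1)]
\item The actor is frozen at an arbitrary policy, and $1-\gamma\geq C\alpha_0$.
\item Each $\pi_{t+1}$ is an arbitrary $\F_t$-measurable policy, and $1-\gamma\geq\sigma\sqrt{2\alpha_0\log N}+C\alpha_0$.
\end{enumerate}
\end{theorem}

Part (2) covers every actor and temperature in \cite{hamza}, with no condition on $r$. Our main result is that its square root is necessary. We prove this in two regimes.

\medskip\noindent\textbf{Regime A (every MDP).} Fix any $(p,\R,\pi_b)$ with $\R\not\equiv0$, and any $\omega_0\in(0,1]$. Constants may depend on these data.

\medskip\noindent\textbf{Regime B (every ratio).} Fix any $r>0$. The states are $0,1,2$, with $S_0=0$ and $S_{t+1}=S_t+1\bmod3$. There are four actions, $\pi_b$ is uniform, and $\R(s,a)=\mathbb{I}\{s\neq0,\ a=1\}$. Constants may depend on $r$.

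\begin{theorem}\label{thm:diverge}
In either regime, there are $c_0,c_1>0$ such that, for constant stepsizes with $\alpha\leq c_0$ and $1-\gamma\leq c_0\sqrt\alpha$,
\[
\liminf_{T\to\infty}\frac1T\log\|Q_T\|_\infty\geq c_1\alpha^{3/2}\qquad\text{almost surely.}
\]
\end{theorem}

Consider the window $(1-\gamma)^2\ll\alpha\ll1-\gamma$. There the IS critic is stable for every fixed policy, and the ETD critic is bounded under the greedy actor. Only the combination of the IS critic and the greedy actor diverges. Regime B shows that slowing the actor by a constant factor does not help.

Harmonic stepsizes eventually fall below the threshold. However, the critic first grows by an exponential factor, and then sheds this excess only at a polynomial rate.

\begin{theorem}\label{thm:harmonic}
In either regime, there are $c_0,c_1,C>0$ such that the following hold. Suppose that the stepsizes are harmonic, with $\alpha\geq1/(1-\gamma)$, $\alpha_0\leq c_0$, and $1-\gamma\leq c_0\sqrt{\alpha_0}/\log(1/\alpha_0)$. Let $T_*=h\exp(c_0\sqrt{\alpha_0}/(1-\gamma))$.
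\begin{enumerate}[(1)]
\item For $h\leq T\leq T_*$, we have $1+\|Q_T\|_\infty\geq\exp(c_1\alpha\sqrt{\alpha_0})$ with probability at least $1-C/(\alpha\sqrt{\alpha_0})$.
\item In Regime B, $\E\|Q^*-Q^{\pi_T}\|_\infty\geq c_1/(1-\gamma)$ for $2h\leq T\leq T_*$.
\item In Regime B with the ETD critic, $\E\|Q^*-Q^{\pi_T}\|_\infty\leq C\alpha(1-\gamma)^{-3}/T$ for all $T\geq1$.
\end{enumerate}
\end{theorem}

Parts (2) and (3) immediately give the following separation.

\begin{corollary}
In Regime B, fix $\alpha_0\leq c_0$, let $\alpha\geq1/(1-\gamma)$ be of order $1/(1-\gamma)$, and let $\gamma\to1$. The number of samples after which $\E\|Q^*-Q^{\pi_T}\|_\infty$ stays below $\epsilon\in(0,1]$ is
\[
\exp\big(\Omega(1/(1-\gamma))\big)\ \text{ with the IS critic},\qquad O\big((1-\gamma)^{-4}\epsilon^{-1}\big)\ \text{ with the ETD critic}.
\]
\end{corollary}

These results lie outside the hypotheses of \cite{hamza}, where both $\alpha_0$ and $r$ must shrink with $1-\gamma$ for the IS critic. We use none of the estimates of that paper.\footnote{Its critic analysis uses one weighted $\ell_2$ norm in which the mean update contracts for all policies. Such a norm need not exist. Take one state, two uniformly sampled actions, $\gamma=0.9$, and weights $\nu_1\leq\nu_2$. For the policy that selects action $1$, the linear part of the mean update maps $(1,0)$ to $(0.95,0.45)$, which is longer.} Theorem~\ref{thm:stable} is proved in Appendix~\ref{app:stable}, and Theorem~\ref{thm:harmonic} (2) and (3) in Appendix~\ref{app:policy}.

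\subsection{Proof of Theorem \ref{thm:diverge} and Theorem \ref{thm:harmonic} (1)}\label{sec:proof}
Here and in Appendices~\ref{app:lemmas} and~\ref{app:policy}, the constants $c,C>0$ and those in $O(\cdot)$ depend only on the data of the regime. We take $\alpha_0$ and $1-\gamma$ small enough. For an interval $\mathcal I$ of integers, let
\[
\av{u_t}=\sum_{t\in\mathcal I}\alpha_tu_t,\qquad L=\av{1}.
\]
The symbol $\Err$ denotes a random variable, of either sign and possibly different at each occurrence, with $\E\Err^2\leq C(1+\av{\alpha_t})$. It absorbs bounded terms and sums over $\mathcal I$ of martingale differences of size $O(\alpha_t)$.

We split the critic into its size $M_t$ and its shape $q_t$, and define
\[
M_t=1+\frac1N\sum_xQ_t(x),\quad q_t=\frac{Q_t+\one}{M_t}-\one,\quad \xi_t=\frac{\Delta_t}{M_t},\quad \eps_t=1-\gamma+\frac1{M_t},\quad \delta_t=\pi_{t+1}-\pi_b.
\]
The entries of $q_t$ sum to zero. Since $Q_t\geq0$, both $q_t$ and $\xi_t$ are $O(1)$. Substitution in \eqref{eq:alg} gives
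\begin{gather}
M_{t+1}=M_t\Big(1+\frac{\alpha_t\xi_t}N\Big),\qquad q_{t+1}-q_t=\frac{\alpha_t\xi_t}{1+\alpha_t\xi_t/N}\Big(\mathbf e_{X_t}-\frac{\one+q_t}N\Big),\label{eq:step}\\
\xi_t=\rho_{t+1}-1+O(|q_t|+\eps_t),\qquad \E[\xi_t\mid\F_t]=b_t(X_t)+O(1-\gamma),\label{eq:xi}
\end{gather}
where $b_t=\R/M_t+(P_{\pi_{t+1}}-I)q_t$. In particular,
\begin{equation}\label{eq:qdrift}
q_{t+1}-q_t=O(\alpha_t),\qquad \E[q_{t+1}-q_t\mid\F_t]=O\big(\alpha_t(|q_t|+\eps_t+\alpha_t)\big).
\end{equation}
The advantages of the greedy policy and of the actor over $\pi_b$ are
\[
g_t(s)=\max_aq_t(s,a)-\pi_b(s)\cdot q_t(s),\qquad \psi_t(s)=\delta_t(s)\cdot q_t(s)\leq g_t(s).
\]
We call $\Gamma_t=\sum_s\mu_b(s)g_t(s)\geq0$ the \emph{spread}. Two entries in the same row of $q_t$ differ by $O(\Gamma_t)$, so $\psi_t=O(\Gamma_t)$. Writing $(p\psi)(x)=\sum_{s'}p(s'\mid x)\psi(s')$, we have
\begin{equation}\label{eq:b}
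b_t=\R/M_t+(P_{\pi_b}-I)q_t+p\psi_t,\qquad d\cdot b_t=d\cdot\R/M_t+\mu_b\cdot\psi_t.
\end{equation}

We need three lemmas, all proved in Appendix~\ref{app:lemmas}. The first averages out the Markovian noise. The second shows that the spread controls the entire shape.

\begin{lemma}\label{lem:avg}
Let $f_t=O(1)$ be $\F_t$-measurable tables with $f_{t+1}-f_t=O(\kappa_t)$. Then $\av{f_t(X_t)}=\av{d\cdot f_t}+O(\av{\kappa_t})+\Err$.
\end{lemma}

\begin{lemma}\label{lem:flat}
On every interval, $\av{|q_t|}\leq C\av{\Gamma_t+\eps_t+\sqrt{\alpha_t}}+\Err$.
\end{lemma}

\subsubsection{Analysis of the Actor}
The actor converts spread into growth, even when it lags behind the greedy policy.

\begin{proposition}\label{prop:growth}
For $\mathcal I=[0,T)$, we have $\log M_T\geq c\av{\Gamma_t+\eps_t}-C\av{1-\gamma+\sqrt{\alpha_0\alpha_t}}+\Err$.
\end{proposition}

\begin{proof}
\textbf{Regime A.} By \eqref{eq:step} and \eqref{eq:xi}, $N\log M_T=\av{b_t(X_t)}+O(\av{1-\gamma+\alpha_t})+\Err$. By \eqref{eq:b}, the table $b_t+p(g_t-\psi_t)$ depends only on $(M_t,q_t)$ and changes by $O(\alpha_t)$ per step. Lemma~\ref{lem:avg} therefore gives
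\begin{equation}\label{eq:growthA}
N\log M_T\geq\av{d\cdot\R/M_t+\Gamma_t}-\sum_s\av{g_t(s)-\psi_t(s)}-C\av{1-\gamma+\alpha_t}+\Err.
\end{equation}
To bound the lag $g_t-\psi_t$, write
\begin{align*}
\psi_{t+1}(s)-\psi_t(s)&=\omega_{t+1}\big(\max_aq_{t+1}(s,a)-\pi_{t+1}(s)\cdot q_{t+1}(s)\big)+\delta_t(s)\cdot(q_{t+1}-q_t)(s)\\
&=r\alpha_t\big(g_t(s)-\psi_t(s)+O(\alpha_t)\big)+\delta_t(s)\cdot(q_{t+1}-q_t)(s).
\end{align*}
Sum over $t$ and divide by $r=\omega_0/\alpha_0$. By \eqref{eq:qdrift} and Lemma~\ref{lem:flat},
\[
\av{g_t(s)-\psi_t(s)}\leq C\alpha_0\av{\Gamma_t+\eps_t+\sqrt{\alpha_t}}+C\av{\alpha_t}+\Err.
\]
Since $d\cdot\R>0$ and $\alpha_0$ is small, substitution in \eqref{eq:growthA} proves the claim.

\textbf{Regime B.} The lag is no longer small, so we add the actor's estimated value to the size. Let
\[
\Lambda_t=12rM_t+\frac13\sum_s\pi_t(s)\cdot Q_t(s),\qquad\text{so that}\qquad cM_t\leq\Lambda_t\leq CM_t.
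\]
By \eqref{eq:alg},
\[
\Lambda_{t+1}-\Lambda_t=\alpha_t\Delta_t\Big(r+\frac{\pi_{t+1}(X_t)}3\Big)+\frac{r\alpha_t}3\sum_s\big(\max_aQ_t(s,a)-\pi_t(s)\cdot Q_t(s)\big).
\]
In this regime $\pi_{t+1}-\pi_t=O(\alpha_t)$. Hence
\begin{equation}\label{eq:Lambda}
\E[\Lambda_{t+1}-\Lambda_t\mid\F_t]=\alpha_tM_t\big(G_t(X_t)+O(1-\gamma+\alpha_t)\big),
\end{equation}
where $G_t(x)=(r+\pi_{t+1}(x)/3)b_t(x)+r(\Gamma_t-\mu_b\cdot\psi_t)$. The terms of $\pi_{t+1}\cdot b_t$ that involve $q_t$ telescope around the cycle, leaving $\pi_{t+1}\cdot\R/M_t\geq0$. As $d$ is uniform, \eqref{eq:b} yields
\begin{equation}\label{eq:G}
d\cdot G_t\geq r(d\cdot\R/M_t+\Gamma_t).
\end{equation}
Now sum $\log\Lambda_{t+1}-\log\Lambda_t=(\Lambda_{t+1}-\Lambda_t)/\Lambda_t+O(\alpha_t^2)$, and apply Lemma~\ref{lem:avg} to $f_t=M_tG_t/\Lambda_t$ with $\kappa_t=\alpha_t$.
\end{proof}

The third lemma shows that the actor cannot switch off the noise by imitating $\pi_b$.

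\begin{lemma}\label{lem:away}
If $\alpha_t\geq\alpha_0/2$ on $\mathcal I=[0,T)$, then $\av{|\delta_t(S_{t+1})|^2+|q_t|+\eps_t}\geq cL+\Err/\sqrt{\alpha_0}$.
\end{lemma}

\subsubsection{Analysis of the Critic}
Persistent noise forces a spread of order $\sqrt{\alpha_0}$, unless $\eps_t$ is already that large.

\begin{proposition}\label{prop:spread}
If $\alpha_t\geq\alpha_0/2$ on $\mathcal I=[0,T)$, then $\av{\Gamma_t+\eps_t}\geq c\sqrt{\alpha_0}\,L+\Err$.
\end{proposition}

\begin{proof}
We have $\E[(\rho_{t+1}-1)^2\mid\F_t,S_{t+1}]\geq|\delta_t(S_{t+1})|^2$. Thus \eqref{eq:xi} and Lemma~\ref{lem:away} give
\begin{equation}\label{eq:noise}
\av{\xi_t^2+|q_t|+\eps_t}\geq cL+\Err/\sqrt{\alpha_0}.
\end{equation}
Let $y=\kappa\sqrt{\alpha_0}$, where $\kappa\in(0,1)$ is chosen below and $\alpha_0\leq c\kappa^2$. Fix $x=(s,a)$ and an action $a'\neq a$, and put $Y_t=q_t(s,a)-q_t(s,a')$. The function $F(Y)=\sqrt{Y^2+y^2}$ is convex and $1$-Lipschitz, with $F''\geq c/y$ on $[-2y,2y]$. If $X_t=x$ and $|Y_t|\leq y$, then \eqref{eq:step} gives $c\alpha_t|\xi_t|\leq|Y_{t+1}-Y_t|\leq y$. Hence, for all $t$,
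\[
F(Y_{t+1})-F(Y_t)\geq F'(Y_t)(Y_{t+1}-Y_t)+\frac{c\alpha_t^2\xi_t^2}{y}\,\mathbb{I}\{X_t=x,\ |Y_t|\leq y\}.
\]
Sum over $t$ and $x$, using \eqref{eq:qdrift} and $\mathbb{I}\{|Y_t|>y\}\leq C\Gamma_t/y$. This gives
\[
\av{\xi_t^2}\leq\frac{C\kappa}{\sqrt{\alpha_0}}\av{|q_t|+\eps_t+\alpha_t}+\frac{C}{\kappa\sqrt{\alpha_0}}\av{\Gamma_t}+\frac{\Err}{\sqrt{\alpha_0}}.
\]
Combining this with \eqref{eq:noise} and Lemma~\ref{lem:flat}, we obtain
\[
cL\leq C\kappa L+\frac{C}{\kappa\sqrt{\alpha_0}}\av{\Gamma_t+\eps_t}+\frac{\Err}{\sqrt{\alpha_0}},
\]
with $c,C$ independent of $\kappa$. It remains to choose $\kappa\leq c/(2C)$.
\end{proof}

\subsubsection{Combining the Actor and Critic}
\begin{proof}[Proof of Theorem~\ref{thm:diverge}]
Propositions~\ref{prop:growth} and~\ref{prop:spread} give
\[
\log M_T\geq\big(c\sqrt\alpha-C(1-\gamma)-C\alpha\big)\alpha T+\Err,\qquad\E\Err^2\leq C(1+\alpha^2T).
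\]
For small $c_0$, the first term is at least $c_1\alpha^{3/2}T$. By Chebyshev's inequality and the Borel--Cantelli lemma, $\Err/T\to0$ almost surely along $T=k^2$. Since $\log M_t$ has bounded increments, the bound on the lower limit extends to all $T$. Finally, $\|Q_T\|_\infty\geq M_T-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:harmonic} (1)]
Apply Proposition~\ref{prop:growth} on $[0,T)$ and Proposition~\ref{prop:spread} on $[0,\lceil h\rceil)$, where $L\geq\alpha/2$. We have $\sum_{t<T}\alpha_t\leq\alpha(2+\log(T/h))$ and $\sum_t\alpha_t^2\leq\sqrt{\alpha_0}\sum_t\alpha_t^{3/2}\leq3\alpha\alpha_0$. Therefore
\[
\log M_T\geq c\alpha\sqrt{\alpha_0}-C\alpha(1-\gamma)\big(2+\log(T/h)\big)-C\alpha\alpha_0+\Err,\qquad\E\Err^2\leq C(1+\alpha\alpha_0).
\]
For small $c_0$ and $T\leq T_*$, the deterministic part is at least $2c_1\alpha\sqrt{\alpha_0}$, with $c_1$ independent of $c_0$. Since $\alpha\sqrt{\alpha_0}\geq1/c_0$, Chebyshev's inequality gives
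\begin{equation}\label{eq:large}
\mathbb P\big(M_T<e^{c_1\alpha\sqrt{\alpha_0}}\big)\leq\frac{C}{\alpha\sqrt{\alpha_0}}\leq Cc_0.\qedhere
\end{equation}
\end{proof}

\section{Conclusion}
A tabular IS critic coupled to a greedy actor has a critical stepsize of order $(1-\gamma)^2$. Exceeding it causes almost sure divergence under constant stepsizes, and can cause exponential delay under harmonic ones. The effect disappears if one uses ETD, or applies the ratio to the whole TD error with $\alpha_0\leq\pi_{b,\min}$.

Our thresholds match in order but not in their constants. The lower bounds also leave open positive temperatures, ratios $r$ that vanish with $1-\gamma$, and whether divergence at every fixed ratio occurs in every MDP.

\appendix
\section{Proof of Theorem \ref{thm:stable}}\label{app:stable}
Here $c,C$ depend only on $(p,\pi_b)$. By enlarging the constant in the theorem, we may assume that $\alpha_0$ is small. In each case we construct $\tilde W_t\geq0$ with
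\begin{equation}\label{eq:foster}
\E[\tilde W_{t+1}\mid\F_t]\leq(1-\kappa\alpha_t)\tilde W_t+B\alpha_t,
\end{equation}
where $\kappa\in(0,1]$ and $B$ do not depend on $t$. By induction, this implies $\sup_t\E\tilde W_t<\infty$.

\subsection{A Frozen Actor}
Let $\gamma'=(1+\gamma)/2$ and $w^\top=\one^\top(I-\gamma'P_\pi)^{-1}$. Then $w\geq\one$ and $w^\top P_\pi\leq w^\top/\gamma'\leq2w^\top$. Define
\[
\|Q\|_w=\sum_xw(x)|Q(x)|,\quad W(Q)=\sum_x\frac{w(x)}{d(x)}(Q(x)+1),\quad f(x,Q)=\frac{w(x)}{d(x)}(\R+\gamma P_\pi Q-Q)(x).
\]
We have $\E[W(Q_{t+1})\mid\F_t]=W(Q_t)+\alpha_tf(X_t,Q_t)$. For $Q,Q'\geq0$, the bound on $w^\top P_\pi$ gives
\begin{gather*}
d\cdot f(\cdot,Q)\leq\|\one\|_w-\tfrac{1-\gamma}2\|Q\|_w,\qquad|f(x,Q)|\leq CW(Q),\\
|f(x,Q)-f(x,Q')|\leq C\|Q-Q'\|_w,\qquad\E[\|Q_{t+1}-Q_t\|_w\mid\F_t]\leq C\alpha_tW(Q_t).
\end{gather*}
Thus $\tilde W_t=W(Q_t)+\alpha_t\hat f(X_t,Q_t)$ is within constant factors of $\|Q_t+\one\|_w$. By \eqref{eq:poisson},
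\[
\E[\tilde W_{t+1}\mid\F_t]\leq\tilde W_t-\alpha_t\big(\tfrac{1-\gamma}2-C\alpha_0\big)\|Q_t\|_w+C\alpha_t\|\one\|_w,
\]
which gives \eqref{eq:foster} and part (1).

\subsection{An Arbitrary Actor}
Let $\beta=\sqrt{2\log N/(\sigma^2\alpha_0)}\geq3$ and $\theta=\sigma\sqrt{2\alpha_0\log N}+C_1\alpha_0$. We choose $C_1$ below, and then require $C_1\sqrt{\alpha_0}\leq1$ and $1-\gamma\geq\theta+\alpha_0$. In particular, with $C$ independent of $C_1$,
\begin{equation}\label{eq:u}
u^{\beta-2}|1-\theta-u|\leq C/\beta\qquad\text{for }u\in[0,1].
\end{equation}
Writing $v=\|Q\|_\infty$, define
\[
W(Q)=\sum_x\frac{Q(x)^\beta}{d(x)},\qquad f(x,Q)=\frac{(1-\theta)vQ(x)^{\beta-1}-Q(x)^\beta+\frac12\beta\alpha_0\sigma^2v^2Q(x)^{\beta-2}}{d(x)}.
\]
Then $v^\beta\leq W(Q)\leq Cv^\beta$. By \eqref{eq:u} and $\beta^2\alpha_0=O(1)$, we have $f=O(v^\beta/\beta)$, and the partial derivatives of $f$ in $Q(x)$ and $v$ are $O(v^{\beta-1})$. Hence $\tilde W_t=W(Q_t)+\beta\alpha_t\hat f(X_t,Q_t)$ is within constant factors of $\|Q_t\|_\infty^\beta$.

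Suppose first that $v=\|Q_t\|_\infty\geq1/\alpha_0$. Then
\[
\Delta_t\leq\Delta':=\big(\alpha_0+(1-\theta-\alpha_0)\rho_{t+1}\big)v-Q_t(X_t).
\]
Given $\F_t$, the variable $\Delta'$ has mean $(1-\theta)v-Q_t(X_t)$ and variance at most $\sigma^2v^2$. As $W$ is increasing, we may replace $\Delta_t$ by $\Delta'$ and expand to second order. The remainder is $O(\beta^3\alpha_t^3v^\beta)$, because $(1+C\alpha_0)^\beta=O(1)$. Bounding the squared mean with \eqref{eq:u}, we obtain
\[
\E[W(Q_{t+1})\mid\F_t]\leq W(Q_t)+\beta\alpha_t\big(f(X_t,Q_t)+C\alpha_0v^\beta\big).
\]
The derivative bounds give $f(x,Q_{t+1})-f(x,Q_t)=O(\alpha_tv^\beta)$. By \eqref{eq:poisson},
\[
\E[\tilde W_{t+1}\mid\F_t]\leq\tilde W_t+\beta\alpha_t\big(d\cdot f(\cdot,Q_t)+C\alpha_0v^\beta\big).
\]
H\"older's inequality and $v\leq\|Q\|_\beta$ give $v^j\sum_xQ(x)^{\beta-j}\leq N^{j/\beta}\|Q\|_\beta^\beta$ for $j=1,2$. Therefore
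\[
d\cdot f(\cdot,Q)\leq\Big(-\theta+\frac{\log N}\beta+\frac{\beta\alpha_0\sigma^2}2+C\alpha_0\Big)\|Q\|_\beta^\beta=(C-C_1)\alpha_0\|Q\|_\beta^\beta.
\]
For large $C_1$, this proves \eqref{eq:foster} when $v\geq1/\alpha_0$. When $v<1/\alpha_0$, both $\tilde W_t$ and $|\tilde W_{t+1}-\tilde W_t|/\alpha_t$ are bounded independently of $t$, so \eqref{eq:foster} holds for large $B$. This proves part (2).

\section{Proofs of the Technical Lemmas}\label{app:lemmas}
\subsection{Proof of Lemma \ref{lem:avg}}
By \eqref{eq:poisson}, $f_t(X_t)-d\cdot f_t$ equals
\[
\big[\hat f_t(X_{t+1})-P_{\pi_b}\hat f_t(X_t)\big]+\big[\hat f_t(X_t)-\hat f_{t+1}(X_{t+1})\big]+(\hat f_{t+1}-\hat f_t)(X_{t+1}).
\]
The first term is a bounded martingale difference, and the last is $O(\kappa_t)$. Since $\alpha_t$ is nonincreasing, summation by parts shows that the second contributes $O(\alpha_0)$.

\subsection{Proof of Lemma \ref{lem:flat}}
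Let $U_t=(|q_t|^2+\alpha_t)^{1/2}$ and $u_t(x)=(q_t(x)-|q_t|^2/N)/U_t$. The table $u_t$ is bounded and changes by $O(\sqrt{\alpha_t})$ per step. Concavity of the square root and \eqref{eq:step} give
\[
U_{t+1}-U_t\leq\frac{|q_{t+1}|^2-|q_t|^2}{2U_t}=\alpha_t\xi_tu_t(X_t)+O(\alpha_t^{3/2}).
\]
By \eqref{eq:xi} and \eqref{eq:b}, the conditional mean of $\xi_tu_t(X_t)$ is $f_t(X_t)+O(\Gamma_t+\eps_t)$, where $f_t(x)=u_t(x)(P_{\pi_b}q_t-q_t)(x)$. Since $d$ is stationary,
\[
d\cdot f_t=-\frac1{2U_t}\sum_{x,x'}d(x)P_{\pi_b}(x,x')\big(q_t(x)-q_t(x')\big)^2\leq-\frac{c|q_t|^2}{U_t}\leq-c\big(|q_t|-\sqrt{\alpha_t}\big).
\]
The first inequality uses irreducibility and $\one\cdot q_t=0$. Now sum over $t$ and apply Lemma~\ref{lem:avg} with $\kappa_t=\sqrt{\alpha_t}$.

\subsection{Proof of Lemma \ref{lem:away} in Regime A}
Let $\theta>0$ be a small constant. Call a visit to $s$ at time $t\in[1,T]$ \emph{close} if $|\pi_t(s)-\pi_b(s)|\leq\theta$. We claim that three consecutive visits to $s$ cannot all be close. Then $|\delta_t(S_{t+1})|>\theta$ for at least $T/3-n$ times $t\in\mathcal I$, which proves the lemma.

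Let $t<t'$ be consecutive visits to $s$ that are both close. Let $a$ be the greedy action of $Q_t(s)$, and $a'$ that of $Q_{t+1}(s)=\dots=Q_{t'}(s)$. With $\lambda=\prod_{t<u<t'}(1-\omega_u)$, $\lambda_1=\omega_t\lambda$, and $\lambda_2=1-\lambda$, we have
\[
\pi_{t'}(s)=(1-\lambda_1-\lambda_2)\pi_t(s)+\lambda_1\mathbf e_a+\lambda_2\mathbf e_{a'}.
\]
Since $\lambda_1+\lambda_2\geq\omega_t\geq\omega_0/2$, closeness implies
\[
\pi_b(s)=\frac{\lambda_1\mathbf e_a+\lambda_2\mathbf e_{a'}}{\lambda_1+\lambda_2}+O(\theta).
\]
As $\pi_b$ is positive, for small $\theta$ this forces $m=2$, $a\neq a'$, and $t'\geq t+2$. In that case
\[
\frac{\lambda_1}{\lambda_2}\leq\frac{\omega_t(1-\omega_{t+1})}{\omega_{t+1}}\leq1+\alpha_t-\omega_t\leq1-\frac{\omega_0}4,
\]
so $\pi_b(s,a)<1/2$ for small $\theta$. If the next visit were also close, the same argument would give $\pi_b(s,a')<1/2$. This is impossible with two actions.

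\subsection{Proof of Lemma \ref{lem:away} in Regime B}
The idea is that the centered row at state $0$ receives isotropic noise in three dimensions. Such noise cannot turn the row quickly without also increasing its length, which is bounded. Its direction therefore persists long enough for the actor to move.

Write $\Err'=\Err/\sqrt{\alpha_0}$. Under the hypothesis of the lemma, this stands for any random variable with second moment $O(L+1/\alpha_0)$. Let $\Pi$ be the orthogonal projection of $\mathbb R^4$ onto $\one^\perp$, let $\F_{-1}$ be trivial, and put $M_{-1}=1$. Step $t-1$ changes only row $S_t-1$ of the critic. Hence
\begin{equation}\label{eq:meas}
\text{rows $S_t$ and $S_t+1$ of $Q_t$ and of $\pi_{t+1}$ are $\F_{t-1}$-measurable,}
\end{equation}
while $A_t,A_{t+1},\dots$ are independent and uniform given $\F_{t-1}$.

\paragraph{Step 1: The direction moves slowly.}
Round $k$ consists of steps $3k,3k+1,3k+2$. Sums over rounds run over $0\leq k<\lfloor T/3\rfloor$. Define the bounded, $\F_{3k-1}$-measurable vectors
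\[
z_k=\frac{\Pi Q_{3k}(0)}{M_{3k-1}},\qquad\zeta_k(a)=\frac{4\gamma\pi_{3k+1}(1,a)Q_{3k}(1,a)-\frac14\one\cdot Q_{3k}(0)}{M_{3k-1}}.
\]
Then $\zeta_{k+1}-\zeta_k=O(\alpha_0)$ and $\Delta_{3k}=M_{3k-1}(\zeta_k(A_{3k+1})-z_k(A_{3k}))$. Consequently,
\[
z_{k+1}=z_k+u_k+O(\alpha_0|z_k|+\alpha_0^2|\zeta_k|),\qquad u_k=\alpha_{3k}\zeta_k(A_{3k+1})\Pi\mathbf e_{A_{3k}}.
\]
Given $\F_{3k-1}$, the vector $u_k$ has mean zero and covariance $\alpha_{3k}^2|\zeta_k|^2\Pi/16$. For a large constant $K$, set
\[
w_k=K\alpha_0\max(|\zeta_k|,K^3\alpha_0),\qquad U_k=|z_k|^2+w_k^2,\qquad j_k=\frac{\alpha_0|\zeta_k|}{\sqrt{U_k}}\leq\frac1K.
\]
We have $w_{k+1}=w_k$ unless $|\zeta_k|\geq K^3\alpha_0/2$. In the latter case,
\[
|w_{k+1}^2-w_k^2|\leq CK^2\alpha_0^3|\zeta_k|\leq Cj_k^2U_k/K.
\]
Thus $U_{k+1}/U_k\in[1/2,2]$, and Taylor expansion gives, with constants independent of $K$,
\[
\log\frac{U_{k+1}}{U_k}=\frac{2z_k\cdot u_k+|u_k|^2}{U_k}-\frac{2(z_k\cdot u_k)^2}{U_k^2}+O\Big(\alpha_0+\frac{j_k^2}K\Big).
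\]
Since $\Pi$ has rank three, the first two terms have conditional mean
\[
\frac{\alpha_{3k}^2|\zeta_k|^2}{16U_k}\Big(3-\frac{2|z_k|^2}{U_k}\Big)\geq\frac{j_k^2}{64}.
\]
Fix $K$ so that $\log(U_{k+1}/U_k)$ has conditional mean at least $j_k^2/128-C\alpha_0$. Its conditional variance is $O(j_k^2+\alpha_0^2)$.

Let $J=\sum_kj_k^2$. Since $\alpha_0^4\leq U_k\leq C$, summing in expectation gives $\E J\leq C(L+\log(1/\alpha_0))$. Any martingale with conditional variances $O(j_k^2+\alpha_0^2)$ is therefore of type $\Err'$. Summing along the trajectory now gives
\begin{equation}\label{eq:J}
J\leq CL+\Err'.
\end{equation}
For $\hat z_k=z_k/\sqrt{U_k}$, the same expansions give
\begin{equation}\label{eq:zhat}
\hat z_{k+1}-\hat z_k=\frac{u_k-(\hat z_k\cdot u_k)\hat z_k}{\sqrt{U_k}}+O(j_k^2+\alpha_0),
\end{equation}
where the first term is a martingale difference of size $O(j_k)$.

\paragraph{Step 2: The regularization $w_k$ is negligible.}
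Let $\theta$ be small and $\alpha_0\leq c\theta$. The constants below do not depend on $\theta$. Call round $k$ \emph{quiet} if $|\delta_{3k}|+|q_{3k}|+\eps_{3k}\leq\theta$. Round $0$ is not quiet. In a quiet round, \eqref{eq:xi} gives $\xi_t=O(\theta)$ for $3k-1\leq t\leq3k+2$, and so
\[
\zeta_{k+1}-\zeta_k=4\big(\pi_{3k+4}(1)-\pi_{3k+1}(1)\big)+O(\theta\alpha_0).
\]
One of the four actions is selected in none of these three actor updates, so its probability falls by at least $c\alpha_0$. For small $\theta$, it follows that $|\zeta_k|+|\zeta_{k+1}|\geq c\alpha_0$. Hence $j_k^2+j_{k+1}^2\geq cw_{k+1}^2/U_{k+1}=c(1-|\hat z_{k+1}|^2)$, which implies
\begin{equation}\label{eq:unit}
|\hat z_{k+1}|\geq1-C(j_k^2+j_{k+1}^2).
\end{equation}

\paragraph{Step 3: A positive fraction of rounds are not quiet.}
Let $\phi_k$ be the projection of $\delta_{3k}(0)$ onto the Euclidean ball of radius $2\theta$. It is $\F_{3k-1}$-measurable, and $\phi_{k+1}-\phi_k=O(\alpha_0)$. Row $0$ is the same in $Q_{3k+1},Q_{3k+2},Q_{3k+3}$, and its greedy action $a^*$ maximizes $\hat z_{k+1}$. In a quiet round the projection is inactive, so
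\[
\phi_{k+1}-\phi_k=\bar\omega_k\big(\mathbf e_{a^*}-\tfrac14\one-\delta_{3k}(0)\big)\qquad\text{for some }\bar\omega_k\geq r\alpha_0/2.
\]
Every $z\in\one^\perp\subset\mathbb R^4$ satisfies $\max_az(a)\geq|z|/4$. By \eqref{eq:unit}, a quiet round therefore has
\[
(\phi_{k+1}-\phi_k)\cdot\hat z_{k+1}\geq c\alpha_0-C\alpha_0(j_k^2+j_{k+1}^2).
\]
Let $n'$ be the number of rounds that are not quiet. Sum the identity
\[
\phi_{k+1}\cdot\hat z_{k+1}-\phi_k\cdot\hat z_k=(\phi_{k+1}-\phi_k)\cdot\hat z_{k+1}+\phi_k\cdot(\hat z_{k+1}-\hat z_k).
\]
The left side telescopes to $O(1)$. Using \eqref{eq:zhat} and then \eqref{eq:J}, we get
\[
\alpha_0n'\geq cL-C\theta(J+L)+\Err'\geq(c-C\theta)L+\Err'.
\]
Fix $\theta\leq c/(2C)$. Within a round, $S_{t+1}$ runs through all three states and $\delta_t$ changes by $O(\alpha_0)$. So each round that is not quiet contributes at least $c\theta^2\alpha_0$ to the sum in the lemma, which completes the proof.

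\section{Proof of Theorem \ref{thm:harmonic} (2) and (3)}\label{app:policy}
Let $\ell_t=2-\pi_t(1,1)-\pi_t(2,1)$ be the total probability of suboptimal actions. Since actions do not affect transitions,
\begin{equation}\label{eq:gap}
\frac{\gamma^2\ell_t}{3(1-\gamma)}\leq\|Q^*-Q^{\pi_t}\|_\infty\leq\frac{\ell_t}{1-\gamma},\qquad \ell_{t+1}=(1-\omega_t)\ell_t+\omega_t\sum_{s=1,2}\big(1-\tilde\pi_t(s,1)\big).
\end{equation}
Let $Z_t(s)=\Pi(Q_t(s)-\R(s))$, and let $t\geq1$ be a visit to $s$. By \eqref{eq:meas}, the bootstrapped value of either critic is independent of $A_t$ given $\F_{t-1}$. Since $\E\,\Pi\mathbf e_{A_t}=0$,
\begin{equation}\label{eq:Z}
Z_{t+3}(s)-Z_t(s)=\alpha_t\Delta_t\Pi\mathbf e_{A_t},\qquad\E[Z_{t+3}(s)\mid\F_{t-1}]=(1-\alpha_t/4)Z_t(s).
\end{equation}
The inductions below use $\alpha_{t+i}\geq\alpha_t(1-i\alpha_t/\alpha)$ and the fact that $\alpha\geq1/(c_0\sqrt{\alpha_0})$ is large.

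\subsection{The ETD Critic}
Put $H=1/(1-\gamma)$, so that $|\Delta_t|\leq H$ and $\alpha_0H^2\geq1$. At visits to $s\in\{1,2\}$, \eqref{eq:Z} gives
\[
\E|Z_{t+3}(s)|^2\leq(1-\alpha_t/4)\E|Z_t(s)|^2+\alpha_t^2H^2.
\]
By induction, $\E|Z_t(s)|^2\leq C\alpha_tH^2$ for all $t$. A wrong greedy action requires $|Z_t(s)|^2\geq1/2$. Hence $\E\ell_{t+1}\leq(1-r\alpha_t)\E\ell_t+C\alpha_t^2H^2$, and a second induction gives $\E\ell_t\leq C\alpha_tH^2$. Part (3) follows from \eqref{eq:gap}.

\subsection{The IS Critic}
\paragraph{Step 1: Moment estimates.}
Fix $(s,a)$ and let $y_t=Z_t(s,a)/\Lambda_t$. This sequence is bounded and has increments $O(\alpha_t)$. At a visit $t\geq1$ to $s$, we have $y_t=(1+O(\alpha_t))y_{t-1}$ and
\begin{equation}\label{eq:D}
D_t:=y_{t+3}-y_t=\frac{Z_{t+3}(s,a)-Z_t(s,a)}{\Lambda_{t-1}}-y_{t-1}\frac{\Lambda_{t+3}-\Lambda_t}{\Lambda_{t-1}}+O(\alpha_t^2).
\end{equation}
Three steps visit each state once, with uniform actions. So \eqref{eq:Lambda} gives
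\[
\E[\Lambda_{t+3}-\Lambda_t\mid\F_{t-1}]=\alpha_tM_{t-1}\big(3\,d\cdot G_{t-1}+O(1-\gamma+\alpha_t)\big),
\]
and $d\cdot G_{t-1}\geq0$ by \eqref{eq:G}. Together with \eqref{eq:Z}, this yields $\E[D_t\mid\F_{t-1}]=-\alpha_t\lambda_ty_{t-1}+O(\alpha_t^2)$ for an $\F_{t-1}$-measurable $\lambda_t\in[1/8,C]$. Expanding powers of $y_t+D_t$, we obtain
\begin{align}
\E[y_{t+3}-y_t]&=-\alpha_t\E[\lambda_ty_t]+O(\alpha_t^2),\label{eq:m1}\\
\E[y_{t+3}^2-y_t^2]&=-2\alpha_t\E[\lambda_ty_t^2]+\E D_t^2+O(\alpha_t^2\E|y_t|),\label{eq:m2}\\
\E y_{t+3}^4&\leq(1-\alpha_t/2)\E y_t^4+C\alpha_t^2\E y_t^2+C\alpha_t^4\leq(1-\alpha_t/4)\E y_t^4+C\alpha_t^3.\nonumber
\end{align}
By induction, $\E y_t^4\leq C\alpha_t^2+C(h/(t+h))^{\alpha/12}$. For $t\geq h$, the last term is at most $C2^{-\alpha/12}\alpha_t^2/\alpha_0^2$. Since $\alpha\geq\alpha_0^{-1/2}$,
\begin{equation}\label{eq:m4}
\E y_t^4\leq C\alpha_t^2\qquad\text{for all }t\geq h.
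\end{equation}

\paragraph{Step 2: The last window.}
Fix $T\in[2h,T_*]$. Put $\bar\alpha=\alpha_T$ and $\mathcal I=[T-\lceil L_0/\bar\alpha\rceil,T)$, where $L_0$ is a large constant on which $c,C$ do not depend. We write $o(1)$ for terms that vanish as $c_0\to0$ with $L_0$ fixed. For small $c_0$, we have $t\geq h$ and $\bar\alpha\leq\alpha_t\leq2\bar\alpha$ on $\mathcal I$. Let $\tau\in\mathcal I$ be a visit to state $1$, drawn independently of the trajectory with probability proportional to $\alpha_\tau$.

The hypotheses give $1/\bar\alpha\leq2\exp(2c_0\alpha\sqrt{\alpha_0})$. By \eqref{eq:large}, uniformly on $\mathcal I$,
\begin{equation}\label{eq:Mbig}
\mathbb P(M_t<1/\bar\alpha)=o(1).
\end{equation}
Moreover, $\Gamma_t\leq C\sum_s|Z_t(s)|/\Lambda_t+C/M_t$, so \eqref{eq:m4} gives $\E[\Gamma_t+\eps_t]=o(1)$. Lemma~\ref{lem:flat} then yields $\E[|q_\tau|+\eps_\tau]\leq C/L_0+o(1)$.

By \eqref{eq:gap}, $\ell_{\tau+1}\leq e^{CL_0}\ell_T$. If $\E\ell_{\tau+1}\geq1/L_0$, part (2) follows at once. We may therefore assume that $\E\ell_{\tau+1}<1/L_0$. The actor at state $2$ is then far from uniform, and \eqref{eq:xi} gives
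\[
\E\xi_\tau^2\geq\tfrac12\E|\delta_\tau(2)|^2-C\E[|q_\tau|+\eps_\tau]\geq\tfrac9{32}-C/L_0-o(1)\geq\tfrac14.
\]

\paragraph{Step 3: The noise hides the reward.}
Take $(s,a)=(1,1)$. By \eqref{eq:Z}, \eqref{eq:D}, and \eqref{eq:m4}, $\E D_t^2\geq c\alpha_t^2\E\xi_t^2-C\alpha_t^3$. Summing \eqref{eq:m2} and \eqref{eq:m1} over the visits in $\mathcal I$, we obtain
\[
\E y_\tau^2\geq\bar\alpha\big(c-C/L_0-o(1)\big),\qquad|\E[\lambda_\tau y_\tau]|\leq\sqrt{\bar\alpha}\big(C/L_0+o(1)\big).
\]
Choose $L_0$ large and then $c_0$ small. H\"older's inequality and \eqref{eq:m4} give
\[
\E|y_\tau|\geq(\E y_\tau^2)^{3/2}(\E y_\tau^4)^{-1/2}\geq c\sqrt{\bar\alpha}.
\]
Since $\lambda_\tau\in[1/8,C]$, the bound on $\E[\lambda_\tau y_\tau]$ forces $\E\max(-y_\tau,0)\geq c\sqrt{\bar\alpha}$. By the Paley--Zygmund inequality, \eqref{eq:m4}, and \eqref{eq:Mbig},
\[
\mathbb P\big(y_\tau\leq-c\sqrt{\bar\alpha},\ M_\tau\geq1/\bar\alpha\big)\geq c.
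\]
On this event, $Z_\tau(1,1)\leq-c/\sqrt{\bar\alpha}<-1$. Hence $Q_\tau(1,1)$ is below the mean of its row, and $\tilde\pi_\tau(1,1)=0$. Unrolling the recursion in \eqref{eq:gap} over $\mathcal I$ gives $\E\ell_T\geq cL_0e^{-CL_0}$. The first inequality in \eqref{eq:gap} now proves part (2), after decreasing $c_1$.

\end{document}
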